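# How fast SVMs with a prescribed kernel can estimate quantiles in high dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study SVMs with the pinball loss for distributions having a quantile of $p$-average type, where $p<\infty$. For very smooth quantile functions the known learning rates approach $n^{-\gamma}$ with $\gamma=(p+1)/(2p+4)$. We show that in high dimensions no choice of kernel substantially improves this exponent. For every $\varepsilon>0$ and every sufficiently large fixed dimension, an SVM whose bounded kernel and regularization parameter are chosen before seeing the data has worst-case error at least $n^{-\gamma-\varepsilon}$ in $L_{p/(p+1)}$. This holds even for linear quantile functions, for which an estimator based on sign tests has error of order $\sqrt{\log n/n}$.

## 1 Introduction

Let $\mathrm P$ be a distribution on $X\times[-1,1]$ with conditional $\tau$-quantile function $f^*$, and let $D=((x_1,y_1),\dots,(x_n,y_n))$ be an i.i.d. sample from $\mathrm P$. We write $L(y,t):=\max\{\tau(y-t),(\tau-1)(y-t)\}$ for the pinball loss. Given a reproducing kernel Hilbert space (RKHS) $H$ and $\lambda>0$, the SVM computes

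$$f_{D,\lambda}:=\arg\min_{f\in H}\ \lambda\|f\|_H^2+\frac1n\sum_{i=1}^nL(y_i,f(x_i))\tag{1}$$

and returns the function $\bar f_{D,\lambda}$ obtained by clipping to $[-1,1]$.

Steinwart and Christmann [12] analyzed this method for quantiles of $p$-average type. Roughly speaking, this means that the reciprocal of the conditional density near $f^*$ lies in $L_p(\mathrm P_X)$. They bounded the excess pinball risk and converted this bound into one in $L_q(\mathrm P_X)$, where $q:=p/(p+1)$. If $f^*\in H$ and $H$ has capacity exponent $\varrho$, the resulting rate is $n^{-1/(4-q(1-\varrho))}$. In [13] they improved it to

$$n^{-\frac{p+1}{2(p+2+\varrho p)}},\tag{2}$$

even in $L_{2q}(\mathrm P_X)$. Upper bounds for Gaussian kernels, additive kernels and random features can be found in [4, 1, 14]. For $p=\infty$ the rate (2) is the classical one, and we refer to [16] for minimax results in location-scale models. For $p<\infty$, however, the exponent in (2) stays below

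$$\gamma:=\frac{p+1}{2p+4}<\frac12,$$

however smooth $f^*$ is. One might attribute this to the detour through the excess risk, to the choice of kernel, or to the estimation problem itself.

We show that in high dimensions none of these explains the gap. The exponent $\gamma$ is a limit for every method of the form (1) in which $H$ and $\lambda$ are prescribed, possibly depending on $n$. On the other hand, in the norm used in [12] the problem can be solved at a rate that does not depend on $p$.

The sensitivity of linear quantile regression to leverage points is classical [8]. Depth-based estimators are a known remedy [11], and [3] recently compared the two approaches for contaminated responses. The difficulty here is that a richer kernel may absorb a leverage point, so that no single example suffices. The closest result we know for arbitrary kernels is due to Daniely, Linial and Shalev-Shwartz [2] and concerns approximation ratios in agnostic classification. We borrow their idea that in high dimensions a kernel looks smooth along a suitable direction.

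## 2 Main results

Throughout we fix $\tau\in(0,1)$ and $p\in(0,\infty)$, and we put $\alpha:=\min\{\tau,1-\tau\}/2$. All RKHSs are separable and have bounded measurable kernels. The following class is that of [12, Definition 2.2] with fixed constants.

**Definition 2.1** *For a set $\mathcal F$ of functions on $X$, let $\mathcal P(\mathcal F)$ consist of the distributions $\mathrm P$ on $X\times[-1,1]$ that have a conditional $\tau$-quantile function $f^*\in\mathcal F$ and admit a function $b>0$ with $\|b^{-1}\|_{L_p(\mathrm P_X)}\le1$ such that*

$$\mathrm P\big((f^*(x),f^*(x)+v)\,|\,x\big)\ge b(x)v\quad\text{and}\quad \mathrm P\big((f^*(x)-v,f^*(x))\,|\,x\big)\ge b(x)v$$

*for $\mathrm P_X$-almost all $x$ and all $v\in[0,\alpha]$.*

We write $\mathcal L_r$ for the set of linear functions $\langle w,\cdot\rangle$ with $\|w\|_2\le r$. Our main result is the following lower bound.

**Theorem 2.2** *Let $s\in(0,1]$ and $\varepsilon>0$. There exists $d_0=d_0(p,s,\varepsilon)$ such that, if $X$ is the Euclidean unit ball of dimension $d\ge d_0$ and $r\in(0,1/2]$, then*

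$$\lim_{n\to\infty}\ \inf_{H,\lambda}\ \sup_{\mathrm P\in\mathcal P(\mathcal L_r)}\mathrm P^n\Big(\|\bar f_{D,\lambda}-f^*\|_{L_s(\mathrm P_X)}>n^{-\gamma-\varepsilon}\Big)=1 .$$

*The infimum is taken over all RKHSs $H$ over $X$ and all $\lambda>0$.*

The theorem requires no continuity, symmetry or capacity condition on the kernel. It applies to $s=q$ and also to arbitrarily weak norms. Two restrictions should be noted. The kernel and $\lambda$ may depend on $n$ and on the class, but not on $D$ or $\mathrm P$, so selection by validation is not covered. Moreover, our $d_0$ is explicit but very large.

The next theorem shows that other methods do better. Its estimator combines the minimum distance idea of [15] with the sign statistics of regression depth [11]. Let $\mathcal G$ be a finite set of measurable functions $X\to[-1,1]$, and let $\zeta>0$. For $f,f'\in\mathcal G$ define

$$\begin{aligned}\phi^+_{f,f'}(x,y)&:=\mathbf 1\{f(x)>f'(x)+2\zeta\}\,\big(\mathbf 1\{y<f(x)-\zeta\}-\tau\big),\\ \phi^-_{f,f'}(x,y)&:=\mathbf 1\{f(x)<f'(x)-2\zeta\}\,\big(\tau-\mathbf 1\{y\le f(x)+\zeta\}\big).\end{aligned}$$

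Let $\tilde f_D$ minimize $\max_{f'\in\mathcal G,\pm}\frac1n\sum_i\phi^\pm_{f,f'}(x_i,y_i)$ over $f\in\mathcal G$. This estimator uses neither $p$ nor $b$.

**Theorem 2.3** *Let $X$ be any measurable space and $\mathrm P\in\mathcal P(\mathcal F)$. Assume that some $f_0\in\mathcal G$ satisfies $|f_0-f^*|\le\zeta$ almost surely. Then, for $\varsigma>0$, with probability at least $1-e^{-\varsigma}$,*

$$\|\tilde f_D-f^*\|_{L_q(\mathrm P_X)}\le2^{1/p}\bigg(3\zeta+\frac8\alpha\sqrt{\frac{\varsigma+\log(4|\mathcal G|^2)}{2n}}\bigg).$$

For $\mathcal F=\mathcal L_r$, an $n^{-1}$-net gives the rate $\sqrt{\log n/n}$. Hence, for every finite $p$ and all large $d$, every SVM covered by Theorem 2.2 loses a power of $n$.

For the examples we recall the upper bound of [13, Theorems 2.7, 2.8 and 3.1]. Suppose that $\mathcal F$ is bounded in $H$ and that the eigenvalues of the kernel's integral operator are $O(i^{-1/\varrho})$ uniformly in $\mathrm P_X$, for some $\varrho\in(0,1)$. Then, for suitable $\lambda_n$, the SVM attains (2) in $L_{2q}(\mathrm P_X)$ in probability, uniformly over $\mathcal P(\mathcal F)$.

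**Example 2.4** Let $\mathcal F$ be the unit ball of the Sobolev space $W^m(X)$ on the Euclidean unit ball, as in [12], and let $\varrho:=d/(2m)<1$. This class has uniform $\zeta$-nets with $\log|\mathcal G|=O(\zeta^{-2\varrho})$, see [5]. Theorem 2.3 therefore gives the classical rate $n^{-m/(2m+d)}$ in $L_q$ for every $p$.

Now fix $\varrho_0<1/(p+1)$, which is equivalent to $1/(2+2\varrho_0)>\gamma$. Since $\mathcal F$ contains some $\mathcal L_r$, Theorem 2.2 applies. For all large $d$ and all $m\ge d/(2\varrho_0)$, every SVM with prescribed $H$ and $\lambda$ misses the classical rate by a power of $n$.

**Example 2.5** Let $X:=\{x\in\ell_2:\sum_j4^jx_j^2\le1\}$ and $\mathcal F:=\mathcal L_{1/2}$. For every $d$, the set $X$ contains a $d$-dimensional ball of radius $2^{-d}$. Restricting kernels to these balls shows that the conclusion of Theorem 2.2 holds on $X$ for every $\varepsilon>0$. The linear kernel has eigenvalues at most $4^{-i}$, so it attains (2) for every $\varrho$.

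On this class, the supremum of the $L_q$-exponents attainable with prescribed $H$ and $\lambda$ is therefore *exactly* $\gamma$. In contrast, $\mathcal F$ has uniform nets with $\log|\mathcal G|=O(\log^2(1/\zeta))$, and Theorem 2.3 gives the rate $n^{-1/2}\log n$.

Finally, some condition on the dimension is necessary in Theorem 2.2. This follows from the next result, because $\gamma<1/3$ for $p<1$.

**Proposition 2.6** *Split $X=[-1,1]$ into $\lceil n^{1/3}\rceil$ equal intervals. Let the kernel equal $1$ for two points of the same interval and $0$ otherwise, and let $\lambda=1/n$. Then the SVM has $L_q$-error $O(n^{-1/3})$ in probability, uniformly over $\mathcal P(\mathcal L_{1/2})$.*

## 3 Proofs

Let us first outline the proof of Theorem 2.2. An accurate SVM must have small effective dimension (Lemma 3.1). Our class allows an input point whose labels have very little mass near the quantile. Their random imbalance acts like a false observation of weight about $n^{-2\gamma}$. If the SVM remains accurate despite such an observation, then functions of small norm can be made smaller where they are already small, while staying large at that point (Proposition 3.2). In high dimensions, smallness also spreads from a slab to a wider slab (Lemma 3.3). Alternating these two steps produces a spike that contradicts the bound on the effective dimension.

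By decreasing $\varepsilon$ we may assume $\gamma+\varepsilon<1/2$. By rescaling the kernel we may assume $\lambda=1$, and we write $f_D:=f_{D,1}$. Put

$$t:=n^{-\gamma-\varepsilon/2},\qquad M:=\lceil n^{1-\varepsilon/2}t^2\rceil,\qquad a:=s\varepsilon/10,\qquad\kappa:=\log^2n .$$

Since $\gamma(4-2q)=1$ and $\gamma<1/2$, for large $n$ we have

$$nt^2\to\infty,\qquad \kappa M/n=o(t^2),\qquad Mt^2\le nt^4\le n^{-\varepsilon}t^{2q}.\tag{3}$$

Suppose that the theorem is false. Then there are $\theta>0$ and, for arbitrarily large $n$, an RKHS $H$ such that

$$\mathrm P^n\big(\|\bar f_D-f^*\|_{L_s(\mathrm P_X)}\le n^{-\varepsilon/2}t\big)\ge\theta\qquad\text{for all }\mathrm P\in\mathcal P(\mathcal L_r).\tag{4}$$

Until the end of the proof of Theorem 2.2 we assume (4) and take $n$ sufficiently large. All constants, $o(1)$ terms and thresholds for $n$ are independent of $H$.

Let $\Phi:X\to H$ be the canonical feature map. For a distribution $\nu$ on $X$ we define

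$$T_\nu:=\int\Phi\otimes\Phi\,d\nu,\qquad\|h\|_\nu^2:=\|h\|_H^2+\|h\|_{L_2(\nu)}^2,\qquad\Lambda_\nu(x):=\langle\Phi(x),(1+T_\nu)^{-1}\Phi(x)\rangle .$$

The Cauchy–Schwarz inequality gives

$$h(x)^2\le\Lambda_\nu(x)\,\|h\|_\nu^2,\qquad h\in H,\ x\in X.\tag{5}$$

Finally, $\xi$ denotes independent noise that is uniform on $[-\tau/2,(1-\tau)/2]$. It has density $2$ and $\tau$-quantile $0$. Moreover,

$$\mathbb E[L(\xi,v)-L(\xi,0)]=v^2\ \text{ for }|v|\le\alpha,\qquad 2\alpha|v|-1\le L(\xi,v)-L(\xi,0)\le|v|\ \text{ for }v\in\mathbb R.\tag{6}$$

**Lemma 3.1** *There is a set $Z\subset X$ with $|Z|<M$ such that the orthogonal decomposition*

$$\Phi(x)=\sum_{z\in Z}\beta_z(x)\Phi(z)+\Phi^\perp(x)$$

*with respect to $\operatorname{span}\Phi(Z)$ satisfies $\beta_z(x)^2\le2$ and $\|\Phi^\perp(x)\|_H^2\le2M$ for all $x$ and $z$. Furthermore, $\int\Lambda_\nu\,d\nu\le3M$ for every distribution $\nu$.*

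***Proof:*** We use a maximal volume argument. Let $V(Z)$ be the Gram determinant of $(\Phi(z))_{z\in Z}$ divided by $M^{|Z|}$, with $V(\emptyset):=1$. Among the sets with $|Z|\le M$, choose one for which $V(Z)$ is at least half the supremum.

Suppose that $|Z|=M$. Comparison with $Z\setminus\{z\}$ shows that $\Phi(z)$ has squared distance at least $M/2$ from the span of the other vectors. Hence there is $h_z\in H$ with $h_z(z)=1$, $h_z=0$ on $Z\setminus\{z\}$, and $\|h_z\|_H^2\le2/M$.

Let $\mathrm P_X$ be uniform on $Z$ and let $y=\xi$. Fix $z\in Z$ and define

$$\Psi(v):=\inf\Big\{\|f\|_H^2+\frac1n\sum_{x_i\ne z}L(y_i,f(x_i)):f(z)=v\Big\}.$$

This function is convex. Writing $f=f'+vh_z$ with $f'(z)=0$ shows that $\Psi(v)-v^2\|h_z\|_H^2$ is concave. Thus $\Psi'$ exists and is $4/M$-Lipschitz.

Put $\rho:=2^{1/s}n^{-\varepsilon/2}t$. If $|f_D(z)|\le\rho$, the optimality condition for $f_D(z)$ yields

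$$\Big|n\Psi'(0)-\sum_{x_i=z}\big(\tau-\mathbf 1\{y_i<0\}\big)\Big|\le\frac{4n\rho}M+\#\{i:x_i=z,\ |y_i|\le\rho\}.$$

The right side has expectation $8n\rho/M=o(\sqrt{n/M})$. Given the inputs and the labels at the other points, $\Psi'(0)$ is fixed and the sum is a shifted binomial variable. With probability $1-o(1)$ it has at least $n/(2M)\to\infty$ trials, and then each of its values has probability $O(\sqrt{M/n})$. It follows that $\mathrm P^n(|f_D(z)|\le\rho)=o(1)$. By Markov's inequality, with probability $1-o(1)$ we have $|\bar f_D|>\rho$ on more than half of $Z$. This contradicts (4).

Therefore $|Z|<M$. Adding a point $x$ multiplies $V(Z)$ by $\|\Phi^\perp(x)\|_H^2/M$, and exchanging $z$ for $x$ multiplies it by at least $\beta_z(x)^2$. Both factors are at most $2$.

Finally, $\int\Lambda_\nu\,d\nu$ is the trace of $T_\nu(1+T_\nu)^{-1}$. This operator is bounded above both by $1$ and by $T_\nu$. Using the first bound on $\operatorname{span}\Phi(Z)$ and the second on its orthogonal complement shows that the trace is at most $M+2M$. ∎

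For $f^*\in\mathcal L_r$ we now define the convex functional

$$\Omega_{f^*}(f):=\|f\|_H^2+\frac\kappa n\sum_{z\in Z}|f(z)-f^*(z)| .$$

**Proposition 3.2** *For every constant $C_0\ge1$ there is a constant $C_1$ with the following property. Let $f^*\in\mathcal L_r$, $f_0\in H$ and $E\subset X$ satisfy $\Omega_{f^*}(f_0)\le C_0t^2$ and $|f_0-f^*|\le t$ on $E$.*

*(a) There is $f_1\in H$ with $\Omega_{f^*}(f_1)\le C_1t^2$ and $|f_1-f^*|\le n^{-a}t$ on $E$.*

*(b) If $f^*=0$ and $f_0(x_0)\ge\delta:=n^{-a}/C_0$ for some $x_0\in X$, then we can additionally achieve $f_1(x_0)\ge\delta/2$.*

***Proof:*** We may assume $E\neq\emptyset$, and we write $\Omega:=\Omega_{f^*}$. In case (b) we scale $f_0$ down so that $f_0(x_0)=\delta$. Let $\mathcal K$ be the set of all $f\in H$ with $\Omega(f)\le C_1t^2$ and, in case (b), $f(x_0)\ge\delta/2$. This set is convex and weakly compact.

It suffices to find, for every distribution $A$ on a finite set $E_0\subset E$, an $f\in\mathcal K$ with

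$$\int|f-f^*|\,dA\le n^{-a}t.\tag{7}$$

Indeed, as in boosting [6], the minimax theorem then gives an $f\in\mathcal K$ with $|f-f^*|\le n^{-a}t$ on $E_0$. Weak compactness extends this to $E$. We obtain (7) by running the SVM on a suitable distribution.

*The distribution.* Following [7], let $\pi$ maximize $\log\det(1+T_\pi)$ over the distributions on $E_0$. Differentiating towards the point mass at $x\in E_0$ gives $\Lambda_\pi(x)\le\int\Lambda_\pi\,d\pi\le3M$. For $\nu:=(A+\pi)/2$, inequality (5) implies

$$h(x)^2\le6M\|h\|_\nu^2,\qquad h\in H,\ x\in E_0.\tag{8}$$

Put $\mu:=n^{1+3a}t^4$. By (3) we have $\mu=o(t^{2q})$ and $n\mu\to\infty$. Let $\mathrm P$ be the mixture of the following components, of which the last two occur only in case (b).

1. With the probability not used below, which exceeds $1/2$, draw $x\sim\nu$ and set $y=f^*(x)+\xi$.
2. For each $z\in Z$, with probability $\kappa/n$, set $x=z$ and $y=f^*(z)+\xi$.
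3. With probability $t^2$, set $x=x_0$ and $y=\xi$.
4. With probability $\mu$, set $x=x_0$, and let $y=-\delta$ with probability $\tau$ and $y=\delta$ otherwise.

The quantile function of $\mathrm P$ is $f^*$, and we can take $b=2$ except at $x_0$ in case (b). There we can take $b(x_0)=2\mu_0/(\mu_0+\mu)$, where $\mu_0\ge t^2$ is the mass that components 1–3 give to $x_0$. If $\mu\le\mu_0$, then $b\ge1$ everywhere. Otherwise

$$\int b^{-p}\,d\mathrm P_X\le2^{-p}+2\mu^{1+p}t^{-2p}=2^{-p}+o(1).$$

Hence $\mathrm P\in\mathcal P(\mathcal L_r)$.

*The empirical risk.* Let $\Delta_j(f)$ be $1/n$ times the sum of $L(y_i,f(x_i))-L(y_i,f^*(x_i))$ over the samples from component $j$. The SVM minimizes $\mathcal J(f):=\|f\|_H^2+\sum_j\Delta_j(f)$.

Consider the ball $\mathcal B:=\{f:\|f-f_0\|_\nu\le Rt\}$, where the constant $R$ is fixed below. By (8) and (3), every $f\in\mathcal B$ satisfies $|f-f^*|\le\alpha$ on $E_0$. By (6), $\mathbb E\Delta_1(f)$ therefore lies between $\frac12\|f-f^*\|_{L_2(\nu)}^2$ and $\|f-f^*\|_{L_2(\nu)}^2$. Let $\epsilon_i$ be independent random signs. Symmetrization and contraction [9] give

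$$\mathbb E\sup_{f\in\mathcal B}|\Delta_1(f)-\mathbb E\Delta_1(f)|\le4\,\mathbb E\sup_{f\in\mathcal B}\Big|\frac1n\sum_{i\text{ from component }1}\epsilon_i(f-f^*)(x_i)\Big|\le\frac{4t}{\sqrt n}+4Rt\Big(\frac1n\int\Lambda_\nu\,d\nu\Big)^{1/2}.$$

By Lemma 3.1 and (3), this is $o(t^2)$.

Let $N_\pm$ count the labels $\pm\delta$ in component 4, and put $G:=(\tau N_+-(1-\tau)N_-)/n$. Write $[v]_\delta$ for $v$ clipped to $[-\delta,\delta]$. Then

$$\Delta_4(f)\ge-G\,[f(x_0)]_\delta,\qquad\text{with equality if }|f(x_0)|\le\delta .$$

The variable $G$ is centered and has variance $\tau(1-\tau)n^{3a}t^4$. It is asymptotically normal because $n\mu\to\infty$.

Together with Chernoff's bound, these facts show that the following events hold simultaneously with probability $1-o(1)$:

- $|\Delta_1-\mathbb E\Delta_1|\le t^2$ on $\mathcal B$.
- Component 2 produces each $z\in Z$ between $\kappa/2$ and $2\kappa$ times.
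- In case (b), component 3 occurs at most $2nt^2$ times and $|G|\delta\ge20C_0t^2$.

We fix a sample for which these events and the event in (4) all occur.

*The SVM solution.* In case (b) put $\sigma:=\operatorname{sign}G$. In case (a) put $\sigma:=1$ and omit all terms containing $G$. For large $R$ the function $\sigma f_0$ lies in the interior of $\mathcal B$. From (6) and (3) we obtain

$$\begin{aligned}\mathcal J(\sigma f_0)&\le(2C_0+4)t^2-|G|\delta,\\ \mathcal J(f)&\ge\alpha\Omega(f)+\tfrac12\|f-f^*\|_{L_2(\nu)}^2-4t^2-G[f(x_0)]_\delta,\qquad f\in\mathcal B .\end{aligned}$$

Consequently, every $f\in\mathcal B$ with $\mathcal J(f)\le\mathcal J(\sigma f_0)$ satisfies

$$\alpha\Omega(f)+\tfrac12\|f-f^*\|_{L_2(\nu)}^2+|G|\big(\delta-[\sigma f(x_0)]_\delta\big)\le10C_0t^2.\tag{9}$$

All three terms are non-negative. Thus (9) bounds $\|f-f_0\|_\nu/t$ by a constant depending only on $C_0$ and $\alpha$, and we choose $R$ larger than this constant. If $f_D$ were outside $\mathcal B$, the segment from $\sigma f_0$ to $f_D$ would meet the boundary of $\mathcal B$. By convexity of $\mathcal J$, that boundary point would satisfy (9), which is impossible.

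Hence $f_D\in\mathcal B$, and $f_D$ satisfies (9). This shows $\sigma f_D\in\mathcal K$ for $C_1:=10C_0/\alpha$.

It remains to check (7) for $g:=\sigma f_D-f^*$. In both cases $|g|=|f_D-f^*|$, and no clipping occurs on $E_0$. Since $\mathrm P_X\ge A/4$, the event in (4) gives

$$A\big(|g|>n^{-a}t/2\big)\le4\,(2n^{a-\varepsilon/2})^s\le8n^{-4a}.$$

Moreover, (9) gives $\|g\|_{L_2(A)}=O(t)$. By the Cauchy–Schwarz inequality,

$$\int|g|\,dA\le n^{-a}t/2+O(n^{-2a}t)\le n^{-a}t.\qquad∎$$

The dimension enters only through the next lemma, which uses the classical smoothing property of the Radon transform [10]. Put

$$B:=\lceil6/a\rceil,\qquad J:=\lceil B/a\rceil,\qquad k_0:=(2B)^{2J},\qquad d_0:=2Bk_0+3 .$$

**Lemma 3.3** *If $d\ge d_0$, there is a unit vector $u$ for which the slabs $S_\eta:=\{x\in X:|\langle u,x\rangle|\le\eta\}$ have the following property. Let $g=f-f^*$ with $f^*\in\mathcal L_r$, $f\in H$ and $\Omega_{f^*}(f)\le1$. Let $k\in\{1,\dots,k_0\}$ and $0<\eta\le\eta'\le\min\{n^{a/B}\eta,n^{-a}\}$. Then*

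$$\operatorname{vol}\big(S_\eta\cap\{|g|>n^{-a}t\}\big)\le n^{-6k}\quad\Longrightarrow\quad\operatorname{vol}\big(S_{\eta'}\cap\{|g|>t\}\big)\le n^{-3k/B}.$$

***Proof:*** Define

$$\Theta(x):=n^{-1/2}\big((\beta_z(x))_{z\in Z},\ \Phi^\perp(x),\ x\big).$$

Lemma 3.1 gives $\|\Theta(x)\|^2\le(4M+1)/n\le1$. If $f^*=\langle w,\cdot\rangle$, then $g=\langle v,\Theta\rangle$ for $v:=\sqrt n\,((f(z))_{z\in Z},f,-w)$. The assumption $\Omega_{f^*}(f)\le1$ implies $\|f\|_H\le1$ and $\sum_z|f(z)|\le2n$. Hence $\|v\|\le n^2$, and in particular $|g|\le n^2$.

Let $F_k$ be the Fourier transform of the Hilbert space valued function $\mathbf 1_X\Theta^{\otimes2k}$. Its norm is bounded by $\operatorname{vol}(X)$. Plancherel's theorem in polar coordinates gives

$$\int_{\mathbb S^{d-1}}\sum_{k=1}^{k_0}\int_{\mathbb R}\|F_k(\omega u)\|^2|\omega|^{d-1}\,d\omega\,du=O(1).$$

We fix a $u$ for which the inner sum is $O(1)$. This choice does not depend on $f$ or $f^*$.

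Put $l:=Bk$. Since $d>2l+2$, the Cauchy–Schwarz inequality yields

$$\int_{\mathbb R}(1+|\omega|^l)\,\|F_k(\omega u)\|\,d\omega=O(1).$$

The image of the measure $\mathbf 1_Xg^{2k}\,dx$ under $x\mapsto\langle u,x\rangle$ has Fourier transform $\langle v^{\otimes2k},F_k(\omega u)\rangle$. It therefore has an $l$ times continuously differentiable density $\psi\ge0$ with $\|\psi^{(l)}\|_\infty=O(n^{4k})$.

Let $Q$ be the Taylor polynomial of $\psi$ at $0$ of degree $l-1$, so that $|\psi(y)-Q(y)|=O(n^{4k}|y|^l)$. Scaling and the equivalence of norms on polynomials of degree less than $l$ give

$$\int_{-\eta'}^{\eta'}|Q|\le C(\eta'/\eta)^l\int_{-\eta}^{\eta}|Q|.$$

Combining these estimates and enlarging $C$, we find

$$\int_{S_{\eta'}}g^{2k}\,dx\le C(\eta'/\eta)^l\int_{S_\eta}g^{2k}\,dx+Cn^{4k}(\eta')^l\le Cn^{ak}\int_{S_\eta}g^{2k}\,dx+Cn^{-2k}.$$

By assumption, the last integral is at most $\operatorname{vol}(X)(n^{-a}t)^{2k}+n^{4k}n^{-6k}$. Since $n^{-a}t\ge1/n$, we obtain $\int_{S_{\eta'}}g^{2k}\,dx=O(n^{-ak}t^{2k})$. Markov's inequality and $3/B\le a/2$ complete the proof. ∎

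***Proof of Theorem 2.2:*** We call $f\in H$ *$(\eta,k)$-close to $f^*$* if

$$\Omega_{f^*}(f)=O(t^2)\qquad\text{and}\qquad\operatorname{vol}\big(S_\eta\cap\{|f-f^*|>t\}\big)\le n^{-6k}.$$

Given such an $f$, apply Proposition 3.2 with $E=\{|f-f^*|\le t\}$, and then apply Lemma 3.3. The resulting function is $(\eta',k/(2B))$-close to $f^*$, where $\eta'=\min\{n^{a/B}\eta,n^{-a}\}$. We call this a round. Starting from $\eta=1/n$, we reach $\eta=n^{-a}$ after $J$ rounds. We use only $2J$ rounds in total, so all implied constants remain independent of $n$ and $H$.

Let us first take the target $\ell:=r\langle u,\cdot\rangle$. By (3), the zero function is $(1/n,k_0)$-close to $\ell$. After $J$ rounds we obtain an $f_1\in H$ that is $(n^{-a},(2B)^J)$-close to $\ell$.

Let $U$ be the uniform distribution on $S_{n^{-a}}$, whose volume is of order $n^{-a}$. Using Lemma 3.1 for the last estimate, we have

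$$U\big(\ell\ge rn^{-a}/2\big)\to\tfrac14,\qquad U\big(|f_1-\ell|>t\big)\to0,\qquad U\big(\Lambda_U>30M\big)\le\tfrac1{10}.$$

Since $t=o(n^{-a})$, there is a point $x_0$ with

$$f_1(x_0)\ge rn^{-a}/3\qquad\text{and}\qquad\Lambda_U(x_0)\le30M .$$

We now change the target to $0$. We have $\Omega_0(f_1)\le\Omega_\ell(f_1)+\kappa M/n$, and $|\ell|\le t$ on $S_{1/n}$. Hence $f_1/2$ is $(1/n,(2B)^J)$-close to $0$. We perform $J$ further rounds, each using part (b) of Proposition 3.2 at $x_0$. This gives an $f_2\in H$ that is $(n^{-a},1)$-close to $0$ and satisfies $f_2(x_0)\ge cn^{-a}$ for a constant $c>0$.

The proof of Lemma 3.3 showed that $|f_2|\le n^2$. Therefore

$$\|f_2\|_U^2\le O(t^2)+t^2+O(n^{a}n^{4}n^{-6})=O(t^2).$$

By (5) and (3) we conclude that

$$c^2n^{-2a}\le f_2(x_0)^2\le30M\|f_2\|_U^2=O(Mt^2)=O(n^{-\varepsilon}).$$

Since $2a<\varepsilon$, this is impossible for large $n$. Hence (4) fails for every $\theta>0$ and all large $n$, uniformly in $H$. ∎

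***Proof of Theorem 2.3:*** Let $\Delta$ denote the square root in the assertion. Each of the $2|\mathcal G|^2$ functions $\phi^\pm_{f,f'}$ takes values in an interval of length $1$. By Hoeffding's inequality, with probability at least $1-e^{-\varsigma}$ all their empirical means are within $\Delta$ of their expectations.

Since $f_0-\zeta\le f^*\le f_0+\zeta$, we have $\mathbb E_{\mathrm P}\phi^\pm_{f_0,f'}\le0$ for all $f'$. The definition of $f:=\tilde f_D$ then gives $\mathbb E_{\mathrm P}\phi^\pm_{f,f_0}\le2\Delta$.

On $\{f>f_0+2\zeta\}$ we have $f-\zeta>f^*$, and hence

$$\mathrm P\big(y<f(x)-\zeta\,|\,x\big)-\tau\ge b(x)\min\{\alpha,\ f(x)-\zeta-f^*(x)\}.$$

This set contains $\{f>f^*+3\zeta\}$, and the same argument applies on the other side. For $v:=(|f-f^*|-3\zeta)_+$ we obtain $\int b\min\{\alpha,v\}\,d\mathrm P_X\le4\Delta$. Since $v\le2$ and $1/q=1/p+1$, Hölder's inequality gives

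$$\|v\|_{L_q(\mathrm P_X)}\le\|b^{-1}\|_{L_p(\mathrm P_X)}\int bv\,d\mathrm P_X\le\frac2\alpha\int b\min\{\alpha,v\}\,d\mathrm P_X.\tag{10}$$

The assertion follows from the quasi-triangle inequality in $L_q$, whose constant is $2^{1/q-1}=2^{1/p}$. ∎

***Proof of Proposition 2.6:*** Let $I_1,\dots,I_N$ be the intervals, and let $c_j\in[-1,1]$ be the value of the SVM on $I_j$. Optimality gives

$$\frac1n\sum_{x_i\in I_j}\big(\mathbf 1\{y_i<c_j\}-\tau\big)\le\frac2n,\qquad\frac1n\sum_{x_i\in I_j}\big(\tau-\mathbf 1\{y_i\le c_j\}\big)\le\frac2n .$$

Let $W_j$ be the largest deviation of these two empirical means from their expectations, taken over all thresholds in place of $c_j$. Symmetrization and Doob's maximal inequality give $\mathbb EW_j\le C\sqrt{\mathrm P_X(I_j)/n}$.

Put $v:=(|f_{D,\lambda}-f^*|-1/N)_+$. If $c_j$ lies between the infimum and the supremum of $f^*$ on $I_j$, then $v=0$ on $I_j$. Otherwise, one of the two displayed inequalities yields $\int_{I_j}b\min\{\alpha,v\}\,d\mathrm P_X\le W_j+2/n$. Summing over $j$ and using (10), we see that the expected $L_q$-error is

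$$O\big(1/N+\sqrt{N/n}+N/n\big)=O(n^{-1/3}).\qquad∎$$
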